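\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title[When the bootstrap works in the length-biased model]{When the bootstrap works for the $L_p$-statistic of the kernel density estimator in the length-biased model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article determines the length-biased distributions for which Efron's bootstrap consistently estimates the law of the stochastic $L_p$ error, on $[0,T]$, of Jones' kernel estimator. A necessary and sufficient condition is given for every $1\le p<\infty$ and every bounded density of the observations. For $p=1$, it says that the reciprocal of an observation lies in the domain of attraction of the normal law. For $p>1$, even a finite variance of the reciprocal is not enough. If the underlying density has a positive limit at the origin, the bootstrap is consistent but the central limit theorem fails at the usual bandwidths. The limit is then skew-normal for $p=1$ and a multiple of $|N(0,1)|^p$ for $p>1$.
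\end{abstract}

\maketitle

\section{Introduction}

The global accuracy of a kernel estimator $f_n$ of a density $f$ (Rosenblatt \cite{Ros}) is commonly measured by
\[
\int |f_n(x)-f(x)|^p\,w(x)\,dx,\qquad 1\le p<\infty,
\]
where $w$ is a weight function. Tests and confidence sets for $f$ require an approximation to the law of this quantity. For direct observations, Cs\"org\H{o} and Horv\'ath \cite{CH} proved that it is asymptotically normal. Gin\'e, Mason and Zaitsev \cite{GMZ} showed that, for the stochastic part of the $L_1$ error, this holds for every density. Mojirsheibani \cite{Moj} obtained bootstrap central limit theorems, and Mojirsheibani and Pouliot \cite{MP} studied a weighted bootstrap for two samples.

Under length-biased sampling, a unit is selected with probability proportional to its size (Cox \cite{Cox}, Vardi \cite{Var}). The estimator of Jones \cite{Jon} compensates by giving an observation $Y$ a mass proportional to $1/Y$. Fakoor and Zamini \cite{FZ} proved a central limit theorem for its $L_p$ error, and Zamini \cite{Zam} proved the bootstrap counterpart for $p>1$. Both papers use a weight proportional to $x^{p/2}f(x)$, which discounts the origin. In addition, \cite{Zam} requires the distribution function of $Y$ to satisfy $G(x)=O(x^{\beta})$ at zero for some $\beta>8$. Borrajo, Gonz\'alez-Manteiga and Mart\'inez-Miranda \cite{BGM} bootstrap the unweighted mean integrated squared error, assuming at least $EY^{-6}<\infty$. These conditions exclude the exponential law, the uniform law on $[0,1]$, and every other density with a positive limit at zero.

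In this paper we ask for exactly which distributions the bootstrap works when the origin is not discounted, as is the case for the ordinary $L_p$ distance. Theorem \ref{main} gives the answer for all $p$ and all positive continuous weights. It follows, for example, that for gamma and Weibull lifetimes the bootstrap works if and only if the shape parameter is at least one. For $p=2$ and bandwidth $n^{-1/5}$, the condition $G(x)=O(x^{20/9})$ suffices, and this exponent cannot be lowered. Theorem \ref{limit} finds the limit laws when $0<f(0+)<\infty$. At the usual bandwidths they are not normal, so that the bootstrap succeeds where every normal approximation fails. Weights that vanish at zero are not treated here.

The closest results of this type concern the sample mean. Athreya \cite{Ath} showed that, under heavy tails, the extreme observations make the bootstrap law random. Gin\'e and Zinn \cite{GZ}, Cs\"org\H{o} and Mason \cite{CM} and Hall \cite{Hal} identified the role of the domain of attraction of the normal law. Our necessity proof starts from Athreya's observation. Our sufficiency proof uses weighted Gaussian approximation, as do \cite{CM} and \cite{Zam}. Since the statistic need not have a limit law in our setting, we compare its law with the bootstrap law directly.

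\section{Main results}

Let $F$ be a distribution on $(0,\infty)$ with density $f$ and finite mean $\mu=1/v$. Let $Y_1,\ldots,Y_n$ be independent, with distribution $G$ and density $g(y)=vyf(y)$, and let $G_n$ be their empirical distribution. Put
\[
v_n=\int y^{-1}dG_n(y),\qquad dF_n(y)=(v_ny)^{-1}dG_n(y).
\]
For a kernel $K$, a bandwidth $h=h_n$ and a fixed $\theta\in\{0,1\}$, define
\begin{gather*}
K_h(x,y)=\frac1hK\Big(\frac{x-y}{h}\Big)+\frac{\theta}{h}K\Big(\frac{x+y}{h}\Big),\\
f_n(x)=\int K_h(x,y)\,dF_n(y),\qquad \bar f_n(x)=\int K_h(x,y)\,dF(y).
\end{gather*}
The choice $\theta=0$ gives Jones' estimator, and $\theta=1$ adds the boundary correction by reflection of Schuster \cite{Sch}. Let $f_{n,n}$ be the same estimator computed from $n$ independent draws from $G_n$. We study
\[
I_n(p)=\int_0^T|f_n-\bar f_n|^p\,w\,dx,\qquad I_{n,n}(p)=\int_0^T|f_{n,n}-f_n|^p\,w\,dx.
\]
The replacement of $\bar f_n$ by $f$ is treated in Theorem \ref{limit}. A star denotes conditioning on the data. The bootstrap is called \emph{consistent} if
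\[
\Delta_n(p)=\sup_x\big|\PP^*\big(I_{n,n}(p)\le x\big)-\PP\big(I_n(p)\le x\big)\big|\stackrel{P}{\longrightarrow}0 .
\]

Some further notation is needed. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\|\cdot\|_r$ is the $\ell^r$ norm of a sequence. Let $a=a_n$ be the smallest solution of $G(a)=1/n$. Divide $(0,\infty)$ into the cells $A_j=(jh,(j+1)h]$, $j\ge0$. For a probability law $P$ on $(0,\infty)$, set
\[
m_P(dy)=ny^{-2}I(y>a)\,P(dy),\qquad \sigma_j^2(P)=m_P(A_j).
\]
Write $\sigma_j=\sigma_j(G)$, $\hat\sigma_j=\sigma_j(G_n)$ and
\[
V(x)=\int_x^\infty y^{-2}dG(y),\qquad s_n=\|\sigma\|_{2p},\qquad \Lambda_n=\|\sigma\|_2=\big(nV(a_n)\big)^{1/2}.
\]

The statistic and its bootstrap version have a common form. Put $L=T/h$ and, for $0\le t\le L$ and functions $x$ on $[0,L]$,
\[
k_y(t)=K(t-y/h)+\theta K(t+y/h),\qquad Q(x)=\int_0^L|x(t)|^pw(ht)\,dt .
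\]
Let $v_P=\int y^{-1}dP$ and $\varphi_P=v_P^{-1}\int y^{-1}k_y\,dP(y)$. For a sample $\eta_1,\ldots,\eta_n$ from $P$, define
\begin{equation}\label{RJ}
R=\sum_{i=1}^n\frac{k_{\eta_i}-\varphi_P}{\eta_i},\qquad \hat v=\frac1n\sum_{i=1}^n\frac1{\eta_i},\qquad J=\Big(\frac{v}{\hat v}\Big)^pQ(R).
\end{equation}
Then $h^{1-p}(\mu/n)^pJ$ equals $I_n(p)$ when $P=G$, and $I_{n,n}(p)$ when $P=G_n$. The approximating Gaussian process will be
\[
Z_P(t)=\int k_y(t)\,\Gamma(dy),
\]
where $\Gamma$ is Gaussian white noise with control measure $m_P$. Errors will be measured by
\[
|x|_j=\sup\{|x(t)|:t\in[j,j+1]\cap[0,L]\},\qquad \|x\|_{(r)}=\Big(\sum_{0\le j\le L}|x|_j^r\Big)^{1/r}.
\]

The following conditions are in force throughout, including the Appendix.

\medskip
\noindent\textbf{Assumptions}

\noindent$\mathbf{C(1).}$ $w$ is continuous and positive on $[0,T]$, where $T<\infty$ and $F(T)>0$.

\noindent$\mathbf{K(1).}$ $K$ is a symmetric Lipschitz probability density, positive on $(-1,1)$ and zero elsewhere.

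\noindent$\mathbf{G(1).}$ $g$ is bounded.

\noindent$\mathbf{H(1).}$ $h_n$ is nonincreasing, and $h_n=O(n^{-\varepsilon})$ for some $\varepsilon>0$.

\noindent$\mathbf{H(2).}$ $nh_n^{3-1/p}\to\infty$ if $p>1$, and $nh_n^2/\log^4n\to\infty$ if $p=1$.

\medskip
Assumption $\mathbf{H(2)}$ holds for all $p$ if $nh_n^3\to\infty$. No smoothness of $f$ is required, and $f$ may be unbounded at zero.

\begin{theorem}\label{main}
For $1\le p<\infty$, the following statements are equivalent.
\begin{itemize}
\item[(a)] The bootstrap is consistent.
\item[(b)] As $n\to\infty$,
\[
\rho_n:=\frac{\max_{i\le n}Y_i^{-2}}{\Big(\sum_{j\ge0}\big(\sum_{i:\,Y_i\in A_j}Y_i^{-2}\big)^p\Big)^{1/p}}\stackrel{P}{\longrightarrow}0 .
\]
\item[(c)] $a_ns_n\to\infty$.
\end{itemize}
\end{theorem}

The ratio $\rho_n$ can be computed from the data. For $p=1$ it is a ratio of a maximum to a sum, as studied by O'Brien \cite{OB}.

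\begin{proof}
Put $b_0=1/a$ and $b_j=1/(jh)$ for $j\ge1$. Then $1/y\le b_j$ on $A_j\cap(a,\infty)$, and $\|b\|_{2p}\le a^{-1}+Ch^{-1}$. Also $h^{-1}=o(s_n)$, by Lemma \ref{scales}(i). From \eqref{bern} and the Cauchy--Schwarz inequality,
\begin{equation}\label{cells}
E\sum_j|\hat\sigma_j^2-\sigma_j^2|^p\le C\big(\|b\|_{2p}^ps_n^p+\|b\|_{2p}^{2p}\big).
\end{equation}
The law of large numbers, the bound $\sup|G_n-G|=O_P(n^{-1/2})$ and Markov's inequality give, respectively,
\begin{equation}\label{emp}
v_n\stackrel{P}{\longrightarrow}v,\qquad \sup_jG_n(A_j)=O_P(h),\qquad \|\hat\sigma\|_2=O_P(\Lambda_n).
\end{equation}

\emph{Step 1: {\rm(c)} implies {\rm(b)} and {\rm(a)}.}
By Lemma \ref{scales}(iii), $\sum_{Y_i\le a}Y_i^{-1}=o_P(s_n)$. Since $a^{-1}=o(s_n)$, it follows that $\max_iY_i^{-1}=o_P(s_n)$. By \eqref{cells}, $\|\hat\sigma\|_{2p}/s_n\to1$ in probability. The denominator of $\rho_n$ is at least $\|\hat\sigma\|_{2p}^2$, so (b) holds.

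As $s_n\le\Lambda_n$, Lemma \ref{scales}(ii) gives $\Lambda_n=o(n^{1/2}h^{-1/4})$. Hence the hypotheses of Lemma \ref{gauss}, with $s=s_n$, hold for $P=G$, and they hold in probability for $P=G_n$. Denote the two versions of $J$ by $J_n$ and $J_n^*$. Under suitable couplings,
\begin{equation}\label{approx}
J_n=Q(Z_G)+o_P(s_n^p),\qquad J_n^*=(v/v_n)^pQ(Z_{G_n})+o_P(s_n^p).
\end{equation}
Lemma \ref{compare} allows us to replace $Z_{G_n}$ by a copy of $Z_G$ that is independent of the data. The factor $(v/v_n)^p$ can then be removed by \eqref{factor}, applied with $P=G$. Thus the law of $J_n/s_n^p$ and the conditional law of $J_n^*/s_n^p$ are within Prokhorov distance $o_P(1)$ of the law of $Q(Z_G)/s_n^p$. By Lemma \ref{anti}, the same is true in Kolmogorov distance. This proves (a).

\emph{Step 2: if {\rm(c)} fails, so does {\rm(b)}.}
There is a subsequence along which
\begin{equation}\label{subseq}
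s_n=O(1/a),\qquad \Lambda_n=O(1/a)+o(n^{1/2}h^{-1/4}).
\end{equation}
Indeed, by Lemma \ref{scales}(ii), if $V$ is slowly varying we may take any subsequence with $as_n$ bounded, and otherwise we may take one with $a\Lambda_n$ bounded. We stay on this subsequence for the rest of the proof. On it $a/h\to0$, and \eqref{cells} gives $\|\hat\sigma\|_{2p}=O_P(1/a)$.

With probability tending to $e^{-1}$, exactly one observation lies in $(0,a]$. On that event $1/\rho_n\le1+a^2\|\hat\sigma\|_{2p}^2=O_P(1)$, so (b) fails.

\emph{Step 3: two coupled samples.}
Suppose now that (c) fails and (a) holds, so that $E\Delta_n(p)\to0$. Choose integers $\ell=\ell_n\to\infty$ so slowly that
\begin{equation}\label{slow}
\ell!\,E\Delta_n(p)\to0,\qquad \ell^2\Big(\frac ah+F(a)+\frac{\Lambda_n}{n}+\frac{\log n}{\sqrt{nh}}\Big)\to0 .
\end{equation}
Let $\mathcal Y^0=(Y_i^0)_{i\le n}$ be a sample from $G$ conditioned on $(a,\infty)$. Obtain $\mathcal Y^1=(Y_i^1)_{i\le n}$ by replacing its first $\ell$ entries with independent draws from $G$ conditioned on $(0,a]$. Up to order, these are distributed as the original sample given that it has exactly $0$, respectively $\ell$, points in $(0,a]$. The two conditioning events have probabilities asymptotic to $e^{-1}$ and $e^{-1}/\ell!$. Therefore the values $\Delta^0,\Delta^1$ of $\Delta_n(p)$ at these samples satisfy
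\begin{equation}\label{both}
E\Delta^0+E\Delta^1\to0 .
\end{equation}

Resample both samples with the same multinomial counts $M_1,\ldots,M_n$, generated as follows. Draw $(M_1,\ldots,M_\ell)$ from its marginal law. Independently, draw $\iota_1,\ldots,\iota_n$ uniformly, with replacement, from $\{\ell+1,\ldots,n\}$, and use the first $n-\sum_{i\le\ell}M_i$ of them to complete the resample. Superscripts $0$ and $1$ will mark the resulting versions of $\varphi_P$, $R$, $\hat v$ and $J$. Put
\[
U=\Big(\sum_{i\le\ell}(Y_i^1)^{-2}\Big)^{1/2},\qquad X=\sum_{i\le\ell}\frac{M_i-1}{Y_i^1},\qquad \chi=k_0-\varphi^1,\qquad s=\frac{\ell^{1/4}}{a}.
\]
Then $U\ge\ell^{1/4}s$ and $X=O_P(U)$. Also $EU\le\ell nvF(a)$, so $\sqrt\ell\,U/n\to0$ in probability.

The event defining $\mathcal Y^0$ has probability bounded away from zero. Hence \eqref{emp} and the bound $\|\hat\sigma\|_{2p}=O_P(1/a)$ hold for $\mathcal Y^0$. By \eqref{subseq} and \eqref{slow}, its empirical law satisfies the hypotheses of Lemma \ref{gauss} in probability, with this $s$. (For $s=o(n)$, use $1/(na)\le vF(a)$.) That lemma and \eqref{Zbounds} give a function $\tau_n$ of $\mathcal Y^0$ such that
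\begin{equation}\label{zero}
\begin{gathered}
J^0=\tau_n+O_P(s^p),\qquad \|R^0\|_{(2p)}=O_P(s),\qquad \hat v^0\stackrel{P}{\longrightarrow}v,\\
Q(R^0)=O_P\big(s^p+s^{p-1}\sqrt{n/h}\,\log n\big).
\end{gathered}
\end{equation}

Let $\tilde R=\sum_{l=1}^n(k_{Y^0_{\iota_l}}-\varphi^0)/Y^0_{\iota_l}$, which does not involve $M_1,\ldots,M_\ell$. It differs from $R^0$ in $2\sum_{i\le\ell}M_i$ terms, so \eqref{kernel} gives $E\|R^0-\tilde R\|_{(1)}\le C\ell$. Next, $\sum_i(k_{Y_i^e}-\varphi^e)/Y_i^e=0$ for $e=0,1$, and therefore
\[
R^1-R^0=\sum_{i\le\ell}(M_i-1)\Big(\frac{k_{Y_i^1}-\varphi^1}{Y_i^1}-\frac{k_{Y_i^0}-\varphi^1}{Y_i^0}\Big)-(\varphi^1-\varphi^0)\sum_{i\le n}\frac{M_i-1}{Y_i^0}.
\]
By \eqref{kernel}, the first sum is $X\chi$ up to an error $O_P(\ell/h)$ in $\|\cdot\|_{(1)}$. The last sum is $O_P(\Lambda_n)$, by Chebyshev's inequality. Since only $\ell$ entries were changed and $\sum_{i\le\ell}1/Y_i^1\le\sqrt\ell\,U$,
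\begin{equation}\label{small}
\|\varphi^1-\varphi^0\|_{(1)}+|\hat v^1-\hat v^0|=O_P(\sqrt\ell\,U/n).
\end{equation}
Thus $\|R^1-\tilde R-X\chi\|_{(1)}=o_P(U)$, by \eqref{slow}.

Define $H(z)=Q(\tilde R+z\chi)-Q(\tilde R)$. Inequality \eqref{pert} gives $H(X)=O_P(U^p)$ and $Q(R^1)-Q(R^0)=H(X)+o_P(U^p)$. By \eqref{slow}, \eqref{zero} and \eqref{small}, we have $|\hat v^1-\hat v^0|\,Q(R^1)=o_P(U^p)$. Consequently
\begin{equation}\label{J01}
J^0=\tau_n+o_P(U^p),\qquad J^1=\tau_n+H(X)+o_P(U^p).
\end{equation}

\emph{Step 4: the contradiction.}
Given the two samples, $X$ is a sum of $n$ independent centred variables, with $E^*X^2\ge(1-\ell/n)U^2$ and $E^*X^4\le CU^4$. By H\"older's inequality, $E^*X^+=E^*X^-\ge cU$. The Paley--Zygmund inequality then gives an absolute constant $c_0>0$ with
\[
\PP^*(X\ge c_0U)\ge c_0,\qquad \PP^*(X\le-c_0U)\ge c_0 .
\]

On $[0,1/2]$ we have $k_0\ge c$. There we also have $\varphi^1=o_P(1)$ uniformly, by \eqref{small} and $F(2h)\to0$, and $\tilde R=o_P(U)$ uniformly, by \eqref{zero}. The integrand of $H(z)+H(-z)$ is nonnegative by convexity. So there is a constant $c_1>0$ such that, with probability tending to one,
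\[
H(c_0U)+H(-c_0U)\ge2\int_0^{1/2}\big(|c_0U\chi(t)|^p-|\tilde R(t)|^p\big)w(ht)\,dt\ge2c_1U^p .
\]
Since $H$ is convex and $H(0)=0$, we then have $H\ge c_1U^p$ on at least one of the half-lines $[c_0U,\infty)$ and $(-\infty,-c_0U]$. Given the samples, $X$ is independent of $H$. Hence $\liminf\PP(H(X)\ge c_1U^p)\ge c_0$.

The point $x_n=\tau_n+c_1U^p/2$ depends only on the two samples. By \eqref{J01}, $\PP(J^0>x_n)\to0$ and $\liminf\PP(J^1>x_n)\ge c_0$. But these two probabilities differ by at most $E\Delta^0+E\Delta^1$. This contradicts \eqref{both}, so (a) implies (c).
\end{proof}

\begin{corollary}\label{cor}
{\rm(i)} For $p=1$, the bootstrap is consistent if and only if $\int_x^\infty y^{-1}f(y)\,dy$ is slowly varying as $x\downarrow0$, that is, if and only if $1/Y_1$ is in the domain of attraction of the normal law. Consistency for some $p$ implies consistency for every exponent in $[1,p]$.

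{\rm(ii)} Let $\alpha>0$, and let $f(x)/x^{\alpha-1}$ be bounded away from $0$ and $\infty$ near zero. For every $p$, the bootstrap is consistent if and only if $\alpha\ge1$.

{\rm(iii)} Let $h_n=n^{-\gamma}$ with $0<\gamma<p/(3p-1)$, and put
\[
\beta=\frac{2}{1-\gamma(1-1/p)} .
\]
If $G(x)=O(x^\beta)$ as $x\downarrow0$, the bootstrap is consistent. For every $\beta'<\beta$, it is inconsistent for some $G$ with $G(x)=O(x^{\beta'})$. If $p>1$, this $G$ can be chosen with $EY_1^{-2}<\infty$, $f$ continuous and $f(0+)=0$.
\end{corollary}

\begin{proof}
(i) We have $s_n=\Lambda_n$ for $p=1$, so Lemma \ref{scales}(ii) applies. Moreover, $s_n$ is nonincreasing in $p$, and $\mathbf{H(2)}$ passes to smaller exponents.

(ii) If $\alpha<1$, then $V(x)\asymp x^{\alpha-1}$ is not slowly varying, and (i) applies. In general $a\asymp n^{-1/(1+\alpha)}$. If $1\le\alpha\le2-1/p$, then $h/a\to\infty$ by $\mathbf{H(2)}$, and
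\[
a^2s_n^2\ge a^2\sigma_0^2\ge c\int_1^{h/a}u^{\alpha-2}du\to\infty .
\]
If $\alpha>2-1/p$, then $an^{p/(3p-1)}\to\infty$, while Lemma \ref{scales}(i) and $\mathbf{H(2)}$ give $s_n\ge cn^{p/(3p-1)}$.

(iii) Here $nh^{1-1/p}=n^{2/\beta}$ and $\beta\le3-1/p$. The hypothesis gives $a\ge cn^{-1/\beta}$, and Lemma \ref{scales}(i) gives $s_n\ge cn^{1/\beta}$. If $y^{-2}g(y)\notin L^p$, the same lemma gives $s_n/n^{1/\beta}\to\infty$. Otherwise H\"older's inequality gives $G(x)=o(x^{3-1/p})$, so $an^{1/\beta}\to\infty$. In both cases $as_n\to\infty$.

For the counterexample we may assume $\beta'>1$, and $\beta'>2$ if $p>1$. Let $g_0$ be a continuous density supported by $[1,2]$. Put
\[
g(y)=\Big(1-\sum_{i\ge1}\frac1{n_i}\Big)g_0(y)+\sum_{i\ge1}\frac{g_0(y/x_i)}{n_ix_i},\qquad x_i=n_i^{-1/\beta'},
\]
where the $n_i$ are integers, $x_0=1$ and $x_i<x_{i-1}/4$. Then $g$ is bounded, $EY_1^{-1}<\infty$ and $G(x)=O(x^{\beta'})$. When $\beta'>2$, the additional properties hold as well.

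For $n=n_i$ we have $x_i\le a\le2x_i$. By the inequalities of Minkowski and Jensen,
\[
s_n^2\le x_i^{-2}+n^{2/\beta}\big\|y^{-2}g(y)I(y>2x_i)\big\|_{L^p}.
\]
The last norm is bounded in terms of $n_1,\ldots,n_{i-1}$. Since $\beta'<\beta$, we can choose $n_i$ inductively so that $s_n^2\le2x_i^{-2}$. Then $a^2s_n^2\le8$ along $(n_i)$.
\end{proof}

For $p>1$, then, consistency is not monotone in the tail of $1/Y_1$. It holds for the exponential law, where $EY_1^{-2}=\infty$, and fails for some laws with $EY_1^{-2}<\infty$.

We next identify the law that the bootstrap reproduces in cases such as the exponential. Let $N_1,N_2$ be independent standard normal variables, and set
\begin{gather*}
r_K(u)=\frac{\int K(t)K(t+u)\,dt}{\int K^2(t)\,dt},\qquad \kappa_p=(1+\theta)^p\int_0^1K^p(t)\,dt,\\
\sigma_K^2=\int K^2(t)\,dt\int\Cov\Big(|N_1|,\ \big|r_K(u)N_1+\sqrt{1-r_K^2(u)}\,N_2\big|\Big)\,du,\\
c_n(p)=E|N_1|^p\int_{2h}^T\Big(\frac\mu n\int K_h^2(x,y)\frac{f(y)}{y}\,dy\Big)^{p/2}w(x)\,dx .
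\end{gather*}
The constant $\sigma_K^2>0$ is the limiting variance of the $L_1$ error for direct observations \cite{GMZ}.

\begin{theorem}\label{limit}
Suppose that $f(0+)=f_0\in(0,\infty)$ and $\log(1/h_n)/\log n\to\gamma$. Then
\[
\frac{h_n^{p-1}}{w(0)}\Big(\frac{n}{\mu f_0\log n}\Big)^{p/2}\big(I_n(p)-c_n(p)\big)\stackrel{D}{\longrightarrow}
\begin{cases}
\kappa_1(\tfrac12-\gamma)^{1/2}|N_1|+\sigma_K\gamma^{1/2}N_2,&p=1,\\[3pt]
\kappa_p(\tfrac12-\gamma)^{p/2}|N_1|^p,&p>1.
\end{cases}
\]
The same holds for $I_{n,n}(p)$, conditionally on the data, in probability.

Suppose in addition that $\theta=1$, that $nh_n^4=O(1)$, and that $f$ has a bounded second derivative on $(0,T')$ for some $T'>T$. Then $\bar f_n$ may be replaced by $f$ in $I_n(p)$. In particular, the quantiles of $I_{n,n}(p)$ give $L_p$ confidence balls for $f$ of asymptotically exact level.
\end{theorem}

The assumptions force $0<\gamma\le p/(3p-1)$. The limit is therefore continuous, and it is normal only in the extreme case $p=1$, $\gamma=1/2$.

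\begin{proof}
The bootstrap is consistent by Corollary \ref{cor}(ii), so it suffices to treat $I_n(p)$. Put $\lambda^2=nvf_0\log n$. Since $a\asymp n^{-1/2}$ and $f$ is bounded,
\[
\sigma_0^2/\lambda^2\to\tfrac12-\gamma,\qquad \sigma_j^2\le Cn/j\quad(j\ge1),\qquad s_n\le\Lambda_n=O(\lambda).
\]
Write $Z=Z_G$ and $Q(Z)=Q_1+Q_2$, where $Q_1$ is the integral over $[0,2]$. Then $c_n(p)=h^{1-p}(\mu/n)^pEQ_2$. By \eqref{approx}, the normalized statistic is
\[
\frac{Q_1+Q_2-EQ_2}{w(0)\lambda^p}+o_P(1).
\]

For $t\le2$, the variance of $Z(t)-\Gamma(A_0)k_0(t)$ is at most
\[
C\int_{A_0}(y/h)^2m_G(dy)+C(\sigma_1^2+\sigma_2^2)\le Cn=o(\lambda^2).
\]
Hence, with $N_1=\Gamma(A_0)/\sigma_0$,
\[
\frac{Q_1}{w(0)\lambda^p}=\kappa_p(\tfrac12-\gamma)^{p/2}|N_1|^p+o_P(1).
\]
The variable $Q_2$ is independent of $N_1$. By \eqref{Zcell}, it is a sum of $2$-dependent terms whose $r$th moments are $O((n/j)^{r/2})$, $j\ge2$. If $p>1$, this gives $\Var Q_2=O(n^p)=o(\lambda^{2p})$, and the limit follows.

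Let $p=1$. Uniformly for $\log n\le t\le L/\log n$ and $|u|\le2$,
\begin{align*}
\Cov\big(Z(t),Z(t+u)\big)&=nv\int K(t-z)K(t+u-z)\frac{f(hz)}{z}\,dz\\
&=\frac{nvf_0}{t}\Big(r_K(u)\int K^2+o(1)\Big).
\end{align*}
The covariance vanishes for $|u|>2$. So $\int_2^L\Cov(|Z(t)|,|Z(t')|)\,dt'$ equals $nvf_0t^{-1}(\sigma_K^2+o(1))$ in this range of $t$, where also $w(ht)\to w(0)$ uniformly. For all other $t\in[2,L]$ it is $O(n/t)$, and these $t$ contribute $O(n\log\log n)$ to the variance. Thus $\Var Q_2\sim w(0)^2\gamma\sigma_K^2\lambda^2$. The third moments of the terms sum to $O(n^{3/2})=o(\lambda^3)$, so $Q_2$ is asymptotically normal by \eqref{CS}. This proves the limit for $p=1$.

Finally, replacing $\bar f_n$ by $f$ adds to $R$ the function $z(t)=nhv_n(\bar f_n-f)(ht)$. Under the additional assumptions, $\bar f_n-f$ is $O(h)$ on $(0,h]$ and $O(h^2)$ on $[h,T]$. Hence $\|z\|_{(1)}=O_P(nh^2)=o_P(\lambda)$. By \eqref{pert} and Lemma \ref{gauss}, $J_n$ changes by $o_P(\lambda^p)$.
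\end{proof}

\section*{Appendix}

We first collect the inequalities used in the proofs. Put $q=2p/(p+1)$, so that $1\le q\le p$ and $1/q+(p-1)/(2p)=1$. H\"older's inequality gives
\begin{equation}\label{pert}
\begin{aligned}
|Q(x+z)-Q(x)|&\le C\sum_j\big(|x|_j^{p-1}|z|_j+|z|_j^p\big)\\
&\le C\big(\|x\|_{(2p)}^{p-1}\|z\|_{(q)}+\|z\|_{(q)}^p\big).
\end{aligned}
\end{equation}
The function $k_y(t)$ is bounded, is Lipschitz in $t$ and in $y/h$, and vanishes unless $|t-y/h|<1$. Therefore
\begin{equation}\label{kernel}
\|k_y\|_{(1)}+\|\varphi_P\|_{(1)}\le C,\qquad \|k_y-k_0\|_{(1)}\le Cy/h .
\end{equation}

In this paragraph and in Lemma \ref{gauss}, $Z$ and $\sigma_j$ stand for $Z_P$ and $\sigma_j(P)$. Put $\Sigma(t)=\Var Z(t)$ and $\bar\sigma_j=\max_{|i-j|\le1}\sigma_i$. The restriction of $Z$ to $[j,j+1]$ involves only the cells $A_i$ with $|i-j|\le1$, so these restrictions are $2$-dependent. Let $\pi_i$ be the uniform law on $A_i$ plus a unit mass at its right endpoint. Integration by parts gives, for $r\ge1$,
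\begin{equation}\label{Zcell}
|Z|_j\le C\sum_{|i-j|\le1}\int\big|\Gamma((ih,y])\big|\,\pi_i(dy),\qquad E|Z|_j^r\le C_r\bar\sigma_j^r .
\end{equation}
It follows that
\begin{equation}\label{Zbounds}
E\|Z\|_{(2p)}^{2p}+\Var Q(Z)\le C\|\sigma\|_{2p}^{2p},\qquad EQ(Z)\le C\sum_{j\le L+1}\sigma_j^p .
\end{equation}

If $S$ is a sum of independent variables with values in $[0,b^2]$, Bernstein's inequality gives, for every $r>0$,
\begin{equation}\label{bern}
E|S-ES|^r\le C_r\big(b^r(ES)^{r/2}+b^{2r}\big),\qquad E\big|\sqrt S-\sqrt{ES}\big|^r\le C_rb^r .
\end{equation}
For the second bound, use $|\sqrt S-\sqrt{ES}|\le|S-ES|/\sqrt{ES}$ if $ES\ge b^2$, and $|\sqrt S-\sqrt{ES}|\le|S-ES|^{1/2}$ otherwise.

If the $\xi_j$ are centred and $2$-dependent, and their sum has variance $B^2>0$, then by Theorem 2.6 of Chen and Shao \cite{CS},
\begin{equation}\label{CS}
\sup_x\Big|\PP\Big(\sum_j\xi_j\le Bx\Big)-\PP(N_1\le x)\Big|\le CB^{-3}\sum_jE|\xi_j|^3 .
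\end{equation}

\begin{lemma}\label{scales}
{\rm(i)} We have $\liminf s_n^2/(nh^{1-1/p})\ge\|y^{-2}g(y)\|_{L^p}\in(0,\infty]$. Moreover, $hs_n\to\infty$, $na_n\to\infty$ and $\Lambda_n=o(n)$.

{\rm(ii)} $a_n\Lambda_n\to\infty$ if and only if $V$ is slowly varying at zero. In that case $\Lambda_n=o(n^{1/2}h^{-1/4})$.

{\rm(iii)} If $a_ns_n\to\infty$, then $n\int_0^{a_n}y^{-1}dG(y)=o(s_n)$.
\end{lemma}

\begin{proof}
(i) The ratio is the $L^p$ norm of the function obtained by averaging $y^{-2}g(y)I(y>a)$ over each cell. Lebesgue's differentiation theorem and Fatou's lemma give the first claim, and $\mathbf{H(2)}$ then gives $hs_n\to\infty$. Also $1/(na)\le\int_0^ay^{-1}dG\to0$ and $\Lambda_n^2\le nv/a$.

(ii) The function $V$ is the truncated second moment of $1/Y_1$. Its slow variation is equivalent to $G(x)=o(x^2V(x))$, and also to attraction of $1/Y_1$ to the normal law \cite[Sections VIII.9 and XVII.5]{Fel}. If $G$ vanishes near zero, both sides of the asserted equivalence hold. Otherwise $a_n\downarrow0$, and $x^2V(x)/G(x)=(a_n\Lambda_n)^2$ at $x=a_n$. For $a_{n+1}\le x\le a_n$,
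\[
\frac{x^2V(x)}{G(x)}\ge na_{n+1}^2V(a_n)\ge na_{n+1}^2V(a_{n+1})-1 .
\]
This proves the equivalence. Under slow variation, $\Lambda_n^2\le nV(1/n)=n^{1+o(1)}$ for large $n$, and $\mathbf{H(1)}$ gives the last claim.

(iii) With cells of width $h_n$, let $\Theta(x)$ be the $\ell^p$ norm of the sequence $\big(\int_{A_j\cap(x,\infty)}y^{-2}dG\big)_j$. Then $s_n^2=n\Theta(a_n)$. For $n'\ge n$, a cell of width $h_{n'}$ meets at most two cells of width $h_n$. Passing to the common refinement of the two partitions gives $s_{n'}^2\le2n'\Theta(a_{n'})$.

Fix $\delta\in(0,1/4)$ and put $x_i=a_{2^in}$. For large $n$, the hypothesis gives $x_i^{-2}\le\delta2^in\Theta(x_i)$ for all $i\ge0$. The interval $(x_i,x_{i-1}]$ has $G$-mass $2^{-i}/n$, so $\Theta(x_i)\le\Theta(x_{i-1})+\delta\Theta(x_i)$. Hence $\Theta(x_i)\le(4/3)^i\Theta(a_n)$, and
\[
n\int_0^{a_n}y^{-1}dG\le\sum_{i\ge1}2^{-i}x_i^{-1}\le\sqrt\delta\,s_n\sum_{i\ge1}(2/3)^{i/2}.\qedhere
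\]
\end{proof}

\begin{lemma}\label{gauss}
Let the law $P$ and the number $s>0$ depend on $n$, and put $\omega=s+n^{1/2}h^{-1/4}$. Suppose that
\begin{gather*}
s^2\ge cnh^{1-1/p},\qquad s=o(n),\qquad as\to\infty,\qquad v_P\to v,\qquad \sup_jP(A_j)=O(h),\\
\|\sigma\|_{2p}=O(s),\qquad \|\sigma\|_2=o(\omega),\qquad n\int_{(0,a]}y^{-1}dP=o(s).
\end{gather*}
Then the variables in \eqref{RJ} can be coupled with $Z=Z_P$ so that
\[
\|R\|_{(2p)}=O_P(s),\qquad J=(v/v_P)^pQ(Z)+o_P(s^p).
\]
Moreover, $EQ(Z)\le C(s^p+s^{p-1}\sqrt{n/h}\,\log n)$, and
\begin{equation}\label{factor}
\hat v-v_P=o_P(1),\qquad |\hat v-v_P|\,EQ(Z)=o_P(s^p).
\end{equation}
\end{lemma}

Since the sequence of laws is arbitrary, the conclusions are uniform over laws that satisfy the hypotheses with given constants and given null sequences. The lemma therefore also applies, conditionally, to random laws that satisfy the hypotheses in probability.

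\begin{proof}
\emph{The coupling.} Let $E_n$ be the uniform empirical distribution function, $B_n$ a Brownian bridge, and $D(u)=n(E_n(u)-u)-\sqrt nB_n(u)$. Mason and van Zwet \cite{MvZ} construct these so that, with universal constants,
\[
\PP\Big(\sup_{u\le d/n}|D(u)|>C\log d+x\Big)\le Ce^{-cx},\qquad 1\le d\le n,\quad x\ge0 .
\]
Apply this with $d=\min(2^i,n)$ and with $x+i$ in place of $x$, and sum over $i$. This gives $|D(u)|\le\xi\log(e+nu)$ for all $u$, with $\xi=O_P(1)$.

Obtain the $\eta_i$ by the quantile transformation, and write $P(y)=P((0,y])$. Write also $B_n(u)=W(u)-uW(1)$, with $W$ a Wiener process. Then
\[
\Gamma(dy)=\sqrt n\,y^{-1}I(y>a)\,dW(P(y))
\]
is white noise with control measure $m_P$. Its total mass $\Gamma_\infty$ is $N(0,\|\sigma\|_2^2)$.

For $y\ge a$, the hypotheses and $hs\to\infty$ give
\[
nP(y)\le Cas+y^2m_P((0,y])\le Cys+Cy^2s^2(1+y/h)\le C(ys)^3 .
\]
Thus $|D(P(y))|\le C\xi\log(ys)$ for $y\ge a$ and large $n$. For $\psi\equiv1$ or $\psi(y)=k_y(t)$, put $e(\psi)=\int_{(a,\infty)}y^{-1}\psi(y)\,dD(P(y))$. Integration by parts gives
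\[
|e(\psi)|\le\frac{|\psi(a)D(P(a))|}{a}+\int_a^\infty|D(P(y))|\Big(\frac{|\psi(y)|}{y^2}+\frac{|\psi'(y)|}{y}\Big)dy .
\]
For $\psi\equiv1$, and for $t\le2$, we have $|\psi'(y)|\le C/y$. The bound is then at most $C\xi\log(as)/a=o_P(s)$. For $t\in[j,j+1]$ with $2\le j\le L$, it is at most $C\xi\log(jhs)/(jh)$. The $\ell^q$ norm of the latter sequence is at most $C\xi h^{-1}\log(hs)$ if $p>1$, and at most $C\xi h^{-1}\log^2n$ if $p=1$. Both are $o_P(s)$, by $\mathbf{H(2)}$.

Now $R$ is the integral of $y^{-1}(k_y-\varphi_P)$ with respect to
\[
n\big(E_n(P(y))-P(y)\big)=\sqrt n\,W(P(y))-\sqrt n\,W(1)P(y)+D(P(y)).
\]
By \eqref{kernel} and the last hypothesis, the part of $R$ from $(0,a]$ is $o_P(s)$ in $\|\cdot\|_{(1)}$. The same is true of the term containing $W(1)$ on $(a,\infty)$, because the integrand has $P$-integral zero over $(0,\infty)$. We conclude that
\begin{equation}\label{couple}
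\|R-Z+\Gamma_\infty\varphi_P\|_{(q)}=o_P(s).
\end{equation}

\emph{The term $\Gamma_\infty\varphi_P$.} We claim that $\|R\|_{(2p)}=O_P(s)$ and $Q(R)=Q(Z)+o_P(s^p)$. Splitting into two subsequences, we may assume that $\|\sigma\|_2=o(s)$ or that $\|\sigma\|_2=o(n^{1/2}h^{-1/4})$. In the first case the claim follows from \eqref{pert}, \eqref{kernel}, \eqref{Zbounds} and \eqref{couple}.

In the second case, let $\tilde\varphi$ be the part of the integral defining $\varphi_P$ that comes from $y>a$. Since $\|\varphi_P-\tilde\varphi\|_{(1)}=o(s/n)$, we may use $\tilde\varphi$ in \eqref{couple}. The Cauchy--Schwarz inequality and $P(A_j)=O(h)$ give $\tilde\varphi^2\le Ch\Sigma/n$. Choose $\delta\to0$ so slowly that $z=\delta n^{1/2}h^{-1/4}$ satisfies $\|\sigma\|_2=o(z)$. Then
\[
|z\tilde\varphi(t)|\le C\delta h^{1/4}\Sigma(t)^{1/2},\qquad \PP(|\Gamma_\infty|\le z)\to1 .
\]
In particular $\|R\|_{(2p)}=O_P(s)$.

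Put $H(x)=Q(Z-x\tilde\varphi)-Q(Z)$. The function $u\mapsto E|N_1+u|^p$ is smooth and even, so it equals $E|N_1|^p+O(u^2)$ near zero. Together with the Cauchy--Schwarz inequality, this gives
\[
|EH(\pm z)|\le C\delta^2h^{1/2}\sum_{j\le L}\bar\sigma_j^p\le C\delta^2s^p .
\]
By $2$-dependence and \eqref{Zcell}, $\Var H(\pm z)\le C\delta^2h^{1/2}s^{2p}$. Since $H$ is convex and $H(0)=0$,
\[
\sup_{|x|\le z}|H(x)|\le|H(z)|+|H(-z)|=o_P(s^p).
\]
Take $x=\Gamma_\infty$ and use \eqref{pert} and \eqref{couple}. The claim follows.

\emph{The normalizing factor.} Splitting at $a$ and using the inequalities of Chebyshev and Markov, we get $n(\hat v-v_P)=O_P(\|\sigma\|_2)+o_P(s)=o_P(\omega)$, where $\omega=o(n)$. For $j\ge1$ we have $\sigma_j\le C\sqrt{n/h}/j$. So \eqref{Zbounds} gives the stated bound on $EQ(Z)$. It also gives $EQ(Z)\le Ch^{-1/2}s^p$. Using these two bounds for the two terms of $\omega$,
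\[
\frac\omega nEQ(Z)\le Cs^p\Big(\frac sn+\frac{\log n}{\sqrt{nh}}+\frac{1}{n^{1/2}h^{3/4}}\Big)=o(s^p).
\]
This proves \eqref{factor}, and with it the assertion about $J$.
\end{proof}

\begin{lemma}\label{compare}
If $a_ns_n\to\infty$, then $Z_G$ and $Z_{G_n}$ can be coupled, with $Z_G$ independent of the data, so that $Q(Z_{G_n})-Q(Z_G)=o_P(s_n^p)$.
\end{lemma}

\begin{proof}
Write $Z=Z_G$, $\hat Z=Z_{G_n}$ and $s=s_n$, and take $b_j$ as in the proof of Theorem \ref{main}. Then $\|b\|_{2p}=o(s)$. Also $\|(b_j)_{j\le L+1}\|_q=o(s)$, since this norm is at most $a^{-1}+Ch^{-1}$ for $p>1$, and at most $a^{-1}+Ch^{-1}\log n$ for $p=1$.

For $y\in A_j$, put $m_j(y)=m_G((jh,y])$ and $\hat m_j(y)=m_{G_n}((jh,y])$. Construct the two white noises on $A_j$ from $W_j(m_j(y))$ and $W_j(\hat m_j(y))$, where the $W_j$ are independent Wiener processes, independent of the data. Integration by parts as in \eqref{Zcell}, followed by \eqref{bern}, gives
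\[
E\|\hat Z-Z\|_{(2p)}^{2p}\le C\sum_j\int E|\hat m_j-m_j|^p\,d\pi_j\le C\sum_j\big(b_j^p\sigma_j^p+b_j^{2p}\big)=o(s^{2p}).
\]
By conditional $2$-dependence and H\"older's inequality,
\[
E\Var^*\big(Q(\hat Z)-Q(Z)\big)\le C\sum_jE\Big[\big(|Z|_j+|\hat Z|_j\big)^{2p-2}|\hat Z-Z|_j^2\Big]=o(s^{2p}).
\]

It remains to bound the conditional mean
\[
E^*\big(Q(\hat Z)-Q(Z)\big)=E|N_1|^p\int_0^L\big(\hat\Sigma(t)^{p/2}-\Sigma(t)^{p/2}\big)w(ht)\,dt,
\]
where $\hat\Sigma(t)=\sum_{Y_i>a}Y_i^{-2}k_{Y_i}^2(t)$ has expectation $\Sigma(t)$. For $t\in[j,j+1]$ its summands are at most $C\bar b_j^2$, where $\bar b_j=\max_{|i-j|\le1}b_i$. By the second part of \eqref{bern}, the expected absolute value of the conditional mean is at most
\[
C\sum_{j\le L}\big(\bar\sigma_j^{p-1}\bar b_j+\bar b_j^p\big).
\]
This is $o(s^p)$, by H\"older's inequality as in \eqref{pert}.
\end{proof}

\begin{lemma}\label{anti}
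For every real sequence $x_n$ and every positive sequence $\delta_n\to0$,
\[
\PP\big(|Q(Z_G)-x_n|\le\delta_ns_n^p\big)\to0 .
\]
\end{lemma}

\begin{proof}
Write $Z=Z_G$ and $s=s_n$. Call $j$ inner if $j\le L-2$. For the other indices, $\sigma_j^2\le Cn/(j^2h)$. Each of these is $O(nh)=o(s^2)$, and their $p$th powers sum to $O(n^ph^{p-1})$. On the other hand, $G(T)>0$ gives $\sum_{\rm inner}\sigma_j^2\ge cn$, and so $\sum_{\rm inner}\sigma_j^{2p}\ge cn^ph^{p-1}$. It follows that
\begin{equation}\label{inner}
\sum_{\rm inner}\sigma_j^{2p}\ge cs^{2p}.
\end{equation}
By passing to subsequences, it suffices to treat two cases.

\emph{Case 1: $\max_j\sigma_j=o(s)$.}
The Hermite expansion of $|x|^p$ has only even terms, and its term of degree two is nonzero. Hence
\[
\Cov\big(|Z(t)|^p,|Z(t')|^p\big)\ge c\,\big(\Sigma(t)\Sigma(t')\big)^{p/2}\operatorname{Corr}\big(Z(t),Z(t')\big)^2\ge0 .
\]
For $t,t'\in[j+\frac14,j+\frac34]$, Assumption $\mathbf{K(1)}$ gives $c\sigma_j^2\le\Cov(Z(t),Z(t'))\le C\bar\sigma_j^2$. Therefore
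\[
\Var Q(Z)\ge c\sum_{{\rm inner},\ \sigma_j>0}\sigma_j^{2p}(\sigma_j/\bar\sigma_j)^4 .
\]
The indices with $\sigma_j<\delta\bar\sigma_j$ contribute at most $3\delta^{2p}s^{2p}$ to \eqref{inner}. Taking $\delta$ small and fixed, we obtain $\Var Q(Z)\ge cs^{2p}$. The third moments of the $2$-dependent terms of $Q(Z)$ sum to at most $C\sum_j\sigma_j^{3p}=o(s^{3p})$. The assertion follows from \eqref{CS}.

\emph{Case 2: $\sigma_j=\max_i\sigma_i\ge cs$ for some $j=j_n$.}
This index is inner for large $n$. Put
\[
N=\Gamma(A_j)/\sigma_j,\qquad \bar k=\sigma_j^{-2}\int_{A_j}k_y\,m_G(dy).
\]
Then $Z'=Z-N\sigma_j\bar k$ is independent of $N$. Along a subsequence, either $j=0$ always or $j\ge1$ always. Let $\mathcal I$ be $[0,2]$ or $[-1,2]$ accordingly. Up to a term that depends only on $Z'$, the variable $Q(Z)/\sigma_j^p$ equals $\Psi_n(N)$, where
\[
\Psi_n(x)=\int_{\mathcal I}|\zeta_n(t)+x\psi_n(t)|^p\,w(h(j+t))\,dt,
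\]
with $\zeta_n(t)=Z'(j+t)/\sigma_j$ and $\psi_n(t)=\bar k(j+t)$.

Since $\sigma_j$ is maximal, $E\zeta_n^2(t)\le C$ and $E|\zeta_n(t)-\zeta_n(t')|^2\le C|t-t'|^2$. So $(\zeta_n)$ is tight in $C(\mathcal I)$. Along a further subsequence, $\zeta_n$ converges in law to a continuous process $\zeta$, the weight converges uniformly to a constant $w_0>0$, and $\psi_n\to\psi$ uniformly. Here $\psi$ is a probability mixture, over $u\in[0,1]$, of the functions $K(t-u)+\theta I(j=0)K(t+u)$. Each of these is positive exactly on a subinterval of $\mathcal I$ that contains $1/2$. Hence $\{\psi>0\}$ is a nondegenerate interval.

We show that the convex function $\Psi(x)=w_0\int_{\mathcal I}|\zeta+x\psi|^p\,dt$ is constant on no interval. For $p>1$ it is strictly convex. For $p=1$ it equals a constant plus $\int|x-z|\,\nu(dz)$, where $\nu$ is the image of the measure $w_0\psi(t)\,dt$ under $-\zeta/\psi$. This map is continuous on the interval $\{\psi>0\}$, so $\nu$ has connected support. An open interval on which $\Psi$ is constant would carry no $\nu$-mass and have half the mass on each side, which is impossible.

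Thus $\Psi$ takes each value at most twice. Let $N'$ be a standard normal variable independent of $(N,Z')$, and take $\zeta$ independent of $(N,N')$. Conditioning on $Z'$, and using Jensen's inequality and the portmanteau theorem, we obtain
\begin{align*}
\limsup\PP\big(|Q(Z)-x_n|\le\delta_ns^p\big)^2&\le\limsup\PP\big(|\Psi_n(N)-\Psi_n(N')|\le C\delta_n\big)\\
&\le\PP\big(\Psi(N)=\Psi(N')\big)=0 .\qedhere
\end{align*}
\end{proof}

\end{document}
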